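# Limits on sub-optimality bounds for tractable policies in partially observed Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozkurt, Mahajan, Nayyar and Ouyang bounded the sub-optimality of certainty equivalent policies in Lipschitz partially observed systems. We determine how far tractable policies can improve this bound in the worst case, for finite models with states in Euclidean space. To each sensor we associate a constant $\kappa$, and we show that a memoryless certainty equivalent policy loses at most $\kappa$ per step, after normalization by the Lipschitz constants. Suppose that the sensor is regular and that the Lipschitz constant allowed for the dynamics exceeds one. Then no policy with memory sublinear in the horizon guarantees a smaller constant, and neither does any polynomial-time controller unless PSPACE = BPP. In this regime the original bound can be improved by exactly a factor of two for long horizons. We also find the exact constants for bounded noise in every dimension and for scalar Gaussian noise. The last case rests on a new inequality: for every prior, quantile matching has mean absolute error no larger than that of the raw observation.

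## I. Introduction

A controller that acts on noisy measurements faces a partially observable Markov decision process (POMDP). Solving such problems is PSPACE-hard, even approximately [2]–[4]. Attention has therefore turned to policies that are cheap to compute and store, such as those based on a window of observations or on an agent state [5], [6].

The simplest of these is the *certainty equivalent* policy, which feeds a state estimate to the optimal state-feedback law. Bozkurt, Mahajan, Nayyar and Ouyang [1] showed that, for Lipschitz models, its sub-optimality is at most proportional to the estimation error and the horizon.

Their policies do no planning under partial observation. One might hope that a controller with a long memory, or with polynomial time to plan, has a much better guarantee. An example on which certainty equivalence performs poorly does not rule this out. Neither do the general hardness results, which neither fix the sensor nor preserve Lipschitz constants.

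We show that this hope fails whenever the dynamics are allowed to expand distances, however slightly. With a suitable estimator, certainty equivalence already has the best worst-case guarantee available to such controllers.

The closest lower bounds that we know address different questions. Maynard-Zhang et al. [7] prove a linear gap for certainty equivalence with bilinear observations. Kutay et al. [8] give model-dependent converses for finite-memory controllers. The quasipolynomial planner of [6] requires an observability condition that fails when nearby states produce similar measurements.

We use several existing ideas:

- Our reduction uses the debate theorem of Condon et al. [9] and the device, from [2], of hiding a random test in the state.
- Our estimator is a memoryless form of the QMDP rule [10].
- Our constant is a worst-case value of the perception–distortion tradeoff [11]. Distribution-matching estimators are studied in [12]–[14], with different error criteria.

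The contributions are the following.

- We bound the loss of a memoryless certainty equivalent policy by a constant $\kappa$ attached to the sensor (Theorem 1).
- For each fixed regular sensor, and each choice of Lipschitz constants that permits expansion, we prove matching lower bounds against polynomial time and against sublinear memory (Theorem 2). The second of these is unconditional.
- We evaluate the optimal constant for general estimators, for bounded noise, and for scalar Gaussian noise. The Gaussian case requires a sharp denoising inequality that holds for every prior (Theorem 3).

Sec. II states the model and the main results, and Sec. III treats the examples. Sec. IV contains the proofs, except for that of Theorem 3, which is in the Appendix. Sec. V concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $e$ is the first coordinate vector. We write $d_{\rm Was}$ for the Wasserstein-1 distance between two laws, or between the laws of two random variables. $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$, and $F_X$ is the distribution function of $X$.

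## II. System model and the main results

Fix a dimension $d$ and positive rational numbers $L^c,L^P,L^V$. A *sensor* is a stochastic kernel $O$ from $\mathbb R^d$ to $\mathbb R^d$.

A *model* consists of a finite state space $\mathcal S\subset\mathbb Q^d$, a finite action space $\mathcal A$, a horizon $T$, an initial law, transition kernels $P_t$ and costs $c_t$. At time $t$ the controller observes $Y_t\sim O(\cdot|S_t)$, chooses $A_t$, and pays $c_t(S_t,A_t)$. For a history dependent, possibly randomized policy $\mu$, let $J(\mu)$ be the expected total cost, and let
$$\operatorname{gap}(\mu)=J(\mu)-\inf_{\mu'}J(\mu').$$
Let $V_t$, $Q_t$ and $\pi_t$ be the value function, the action-value function and an optimal policy of the fully observed problem.

**Definition 1.** A model is *admissible* if, for all $t,a,s,s'$,
$$|c_t(s,a)-c_t(s',a)|\le L^c\|s-s'\|,\qquad d_{\rm Was}\big(P_t(\cdot|s,a),P_t(\cdot|s',a)\big)\le L^P\|s-s'\|,$$
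and $\operatorname{Lip}(V_t)\le L^V$.

Put
$$G=L^c+L^PL^V,\qquad \theta=\min\{1,L^V/G\}.$$
A certainty equivalent policy plays $A_t=\pi_t(\hat S_t)$, where $\hat S_t\in\mathcal S$ is computed from the history. Suppose that $\mathbb E[\|S_t-\hat S_t\|\mid h_t]\le\eta$ for all histories $h_t$. Then [1, Thm. 1] gives
$$\operatorname{gap}\le 2\eta\big[TL^c+(T-1)(1+L^P)L^V\big].\tag{1}$$
When $L^P>1$ we have $\theta=L^V/G<1$, and the right side of (1) is $2(1+\theta)\eta GT-O(1)$.

### A. Memoryless certainty equivalent policies

Let $\nu$ be a law on a finite set $\mathcal U\subset\mathbb Q^d$. Draw $U\sim\nu$ and $Y\sim O(\cdot|U)$, and define
$$k(\mathcal U,\nu)=\inf_{\hat U}\Big\{\mathbb E\|U-\hat U\|+\theta\,d_{\rm Was}(U,\hat U)\Big\},\qquad \kappa=\sup_{\mathcal U,\nu}k(\mathcal U,\nu).$$
The infimum is over randomized functions $\hat U$ of $Y$ with values in $\mathcal U$.

**Theorem 1.** *Consider any sensor and any admissible model.*

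*(a) Every certainty equivalent policy satisfies*
$$\operatorname{gap}\le G\sum_{t=1}^T\Big[\mathbb E\|S_t-\hat S_t\|+\theta\,d_{\rm Was}(S_t,\hat S_t)\Big].$$

*(b) For $t=1,\dots,T$ in turn, choose*
$$\mathcal E_t(y)\in\arg\min_{x\in\mathcal S}\mathbb E\big[Q_t(S_t,\pi_t(x))\mid Y_t=y\big],\tag{2}$$
*where $S_t$ has the law induced by the earlier choices. The memoryless policy $A_t=\pi_t(\mathcal E_t(Y_t))$ has $\operatorname{gap}\le\kappa GT$.*

If the model and the sensor are given by finite rational tables, (2) is computed in polynomial time by one forward pass.

### B. Lower bounds for tractable policies

**Assumption 1** (Regular sensor).

1. $\sup_s\int\|y-s\|\,O(dy|s)<\infty$.
2. For some integer $p\ge1$ and all $s$, the law $O(\cdot|s+pe)$ is $O(\cdot|s)$ translated by $pe$.
3. For some $C\ge 1$ and all $x\ge0$, the total variation distance between $O(\cdot|xe)$ and $O(\cdot|0)$ is at most $Cx$.
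4. For each $b$, a draw from $O(\cdot|0)$, rounded to $b$ binary places, can be simulated within total variation $2^{-b}$ in time polynomial in $b$.

Additive Gaussian, Laplace and uniform noise with rational parameters are regular, and so are uniform quantizers with rational step. Item 4 is used only in part (a) of Theorem 2.

**Definition 2.** An *efficient controller* is a randomized algorithm that receives the model as rational tables, with $T$ in unary. It reads polynomially many binary places of each observation and produces each action in polynomial time.

A policy has *memory $w$* if it keeps an agent state $Z_t\in\{0,1\}^w$, and $(A_t,Z_{t+1})$ is an arbitrary function of $t$, $Z_t$, $Y_{t-w:t}$, $A_{t-w:t-1}$ and a random seed.

**Theorem 2.** *Let $L^P>1$, let the sensor satisfy Assumption 1, and let $0<\beta<\kappa$.*

*(a) If some efficient controller has $\operatorname{gap}\le\beta GT$ on every admissible time-invariant model, then* PSPACE = BPP.

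*(b) There are $\gamma>0$ and admissible time-invariant models with arbitrarily large $T$ on which every policy with memory at most $\gamma T$ has $\operatorname{gap}>\beta GT$. These models have a fixed action space and polynomially many states in $T$.*

Thus memory zero achieves $\kappa$, and memory $\gamma T$ does not achieve $\beta$. The sensor and the dimension are fixed throughout, and $d=1$ is allowed.

**Remark 1.** Some condition on $L^P$ is needed. If $L^P=0$, the belief depends only on $(A_{t-1},Y_t)$, so memory one is optimal. We do not settle the range $0<L^P\le1$.

## III. Illustrative examples

Throughout this section $L^P>1$. We call $\kappa^*$ the *threshold* of a class of admissible models if both of the following hold:

- A certainty equivalent policy has $\operatorname{gap}\le\kappa^*GT$ on each model in the class.
- Both parts of Theorem 2 hold within the class for every $0<\beta<\kappa^*$.

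In the first two examples the sensor is part of the input and has outputs in $\mathcal S$, as in the corresponding examples of [1]. Their converses use the following regular *dead-zone sensor*, with rational radius $r$ and integer period $p>2r$:
$$Y=jpe\ \text{ if }\|S-jpe\|\le r\text{ for some }j\in\mathbb Z,\qquad Y=S\ \text{ otherwise}.\tag{3}$$
Sec. IV-E checks that the hard models belong to the stated classes.

### A. General estimators

*1) System model.* The model comes with an estimator whose conditional expected error is at most a rational number $\eta>0$ for every history.

*2) Certainty equivalent policy.* We use the given estimator.

*3) Sub-optimality bound.*

**Corollary 1.** *The threshold is $(1+\theta)\eta$. For long horizons, (1) can therefore be improved by a factor of two and by no larger factor.*

*Proof.* The upper bound is Theorem 1(a), since $d_{\rm Was}(S_t,\hat S_t)\le\mathbb E\|S_t-\hat S_t\|$.

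For the converse, take a rational $0<\varrho\le(1-\theta)/2$ and use (3) with $r=\eta/\varrho$. Let $\mathcal U=\{0,re\}$ and $\nu(re)=\varrho$. The observation is then constant. An estimator that outputs $re$ with probability $\hat\varrho$ has objective
$$r\big[\varrho+(1-2\varrho)\hat\varrho+\theta|\varrho-\hat\varrho|\big].$$
This is minimized at $\hat\varrho=0$, so $k(\mathcal U,\nu)=(1+\theta)\eta$. ∎

### B. Bounded observation noise

*1) System model.* The sensor satisfies $\|Y_t-S_t\|\le r$ for a rational $r>0$.

*2) Certainty equivalent policy.* We use the estimator (2).

*3) Sub-optimality bound.* Let $\chi_d$ be the mean distance between two independent uniform points on the unit sphere of $\mathbb R^d$. Thus $\chi_1=1$, $\chi_2=4/\pi$, $\chi_3=4/3$, and $\chi_d\to\sqrt2$.

**Corollary 2.** *The threshold is $r\min\{1+\theta,\chi_d\}$.*

*Proof.* The choice $\hat U=Y$ gives $k\le(1+\theta)r$.

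Next let $\hat U$ be a posterior sample. It has the same law as $U$. Given $Y$, the points $U$ and $\hat U$ are independent and identically distributed in a ball of radius $r$. Their mean distance is at most $\chi_dr$ by a result of Björck [15], which can be seen as follows. Let $X,X'$ be independent copies in the unit ball, and let $\Omega$ be an independent uniform point on the sphere. The energy-distance inequality [16] gives
$$\mathbb E\|X-X'\|+\chi_d\le2\,\mathbb E\|X-\Omega\|.$$
The right side is at most $2\chi_d$, because $x\mapsto\mathbb E\|x-\Omega\|$ is convex and equals $\chi_d$ on the sphere. Theorem 1(b) now gives the upper bound.

For the converse, use (3). Let $\nu$ be a rational law on finitely many rational points of the sphere of radius $r$, within Wasserstein distance $\zeta$ of the uniform law. Let $\mathcal U=\{0\}\cup\operatorname{supp}\nu$. Every estimator is independent of $U$. If it outputs $0$ with probability $b$, then
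$$\mathbb E\|U-\hat U\|\ge br+(1-b)(\chi_dr-\zeta),\qquad d_{\rm Was}(U,\hat U)\ge br.$$
Hence $k\ge\min\{(1+\theta)r,\ \chi_dr-\zeta\}$, and $\zeta>0$ is arbitrary. ∎

The policy $\pi_t(Y_t)$ of [1] thus attains the threshold when $1+\theta\le\chi_d$. As $\theta\uparrow1$, the exact factor by which (1) can be improved tends to $4$ on the line, $\pi$ in the plane, and $3$ in space.

### C. Scalar Gaussian observation noise

*1) System model.* Let $d=1$ and $Y_t=S_t+\sigma N_t$, with independent standard normal $N_t$ and rational $\sigma>0$. Here (1) gives no bound that is uniform over models. Indeed, an observation midway between two distant states leaves a large conditional error.

*2) Certainty equivalent policy.* Going forward in time, we use quantile matching:
$$\hat S_t=F_{S_t}^{-1}\big(F_{Y_t}(Y_t)\big).$$
This estimator compares $Y_t$ with at most $|\mathcal S|-1$ thresholds. Bisection finds them to exponentially small error in probability in polynomial time.

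*3) Sub-optimality bound.* Quantile matching removes the Wasserstein term in Theorem 1(a). The next result shows that the remaining term is no worse than for the raw observation.

**Theorem 3.** *Let $X$ be any real random variable, let $N$ be an independent standard normal, and let $Y=X+\sigma N$. Then $\hat X=F_X^{-1}(F_Y(Y))$ has the law of $X$, and*
$$\mathbb E|X-\hat X|\le\sigma\sqrt{2/\pi}=\mathbb E|X-Y|.$$

The map $F_X^{-1}\circ F_Y$ is discontinuous for the discrete laws that arise here, so the inequality does not follow from a contraction property. See the Appendix for the proof.

**Corollary 3.** *The threshold is $\kappa=\sigma\sqrt{2/\pi}$.*

*Proof.* Theorems 1(a) and 3 give the upper bound, and Theorem 3 gives $\kappa\le\sigma\sqrt{2/\pi}$.

Conversely, let $\nu$ be uniform on $\{\tau,2\tau,\dots,n\tau\}$ for a rational $\tau>0$. Then $|U-\hat U|$ is $\tau$ times the number of indices $i$ for which $\hat U$ answers the question "is $U\le i\tau$?" incorrectly. For $m\le i\le n-m$ and $0\le j<m$, pair the point $(i-j)\tau$ with $(i+1+j)\tau$. The two error probabilities of any test between these points sum to at least $2\,\mathbb P(\sigma N>(j+\frac12)\tau)$. Hence
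$$k\ge\frac{n-2m}{n}\,2\tau\sum_{j<m}\mathbb P\big(\sigma N>(j+\tfrac12)\tau\big).$$
Letting $n\to\infty$, then $m\to\infty$, then $\tau\to0$ gives $\kappa\ge\sigma\mathbb E|N|$. Theorem 2 completes the proof. ∎

## IV. Analysis

### A. Regret and the proof of Theorem 1

Telescoping the Bellman equation gives the standard identity
$$J(\mu)=\mathbb EV_1(S_1)+\operatorname{Reg}(\mu),\qquad \operatorname{Reg}(\mu):=\sum_{t=1}^T\mathbb E\big[Q_t(S_t,A_t)-V_t(S_t)\big]\ge0.\tag{4}$$
Thus $\operatorname{gap}(\mu)=\operatorname{Reg}(\mu)-\inf_{\mu'}\operatorname{Reg}(\mu')\le\operatorname{Reg}(\mu)$.

Each $Q_t(\cdot,a)$ is $G$-Lipschitz, and $V_t$ is $\theta G$-Lipschitz. For $s,x\in\mathcal S$ we have
$$Q_t(s,\pi_t(x))-V_t(s)\le G\|s-x\|+V_t(x)-V_t(s).$$
Taking expectations proves (a).

The choice (2) minimizes the $t$-th term of (4) among all randomized estimators based on $Y_t$. That term is therefore at most $G\,k(\mathcal S,\operatorname{law}(S_t))\le G\kappa$, which proves (b). ∎

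### B. Checked games

A *checked game* has $n$ rounds. In round $i$ a fair coin $\xi_i$ is announced, and the player replies with a bit $b_i$. A seed $\rho$, uniform on $\{0,\dots,R-1\}$ and hidden from the player, selects $h$ positions of the transcript. Whether the player wins is determined by $\rho$ and the bits in those positions.

We use the following theorem of Condon, Feigenbaum, Lund and Shor [9].

**Fact 1.** *For each language in* PSPACE *there is a constant $h$ and a polynomial-time map from inputs to checked games with $h$ queries, in which $n$ and $R$ are polynomially bounded. If the input is in the language, some strategy wins surely. Otherwise every strategy wins with probability at most $1/3$.*

This is their identity PSPACE = RPCD$(\log n,1)$, after inserting dummy moves and making the constantly many queries nonadaptive. Playing a constant number of independent copies in sequence, and requiring a win in each, replaces $1/3$ by any positive constant.

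### C. Key lemmas

The hard models have two final regions with identical fully observed values. In one, all actions are optimal. In the other, partial observation costs almost $\kappa G$ per step. The controller reaches the first region only by winning a checked game.

Fix $(\mathcal U,\nu)$ with $k:=k(\mathcal U,\nu)>\beta$. Since $k$ is continuous in $\nu$, we may take $\nu$ rational. Write $\beta=(1-\epsilon)k$, and fix a rational $0<\zeta\le\epsilon/20$. The action space is $\mathcal A=\mathcal U$, which has at least two elements because $k>0$.

**Lemma 1.** *There is a rational function $q:\mathcal U\times\mathcal A\to[0,\infty)$ with the following properties, where $v(u)=\min_aq(u,a)$. We have $\operatorname{Lip}(q(\cdot,a))<1$ for all $a$, and $\operatorname{Lip}(v)<\theta$. Moreover, every randomized function $A$ of $Y$ satisfies*
$$\mathbb E[q(U,A)-v(U)]\ge(1-\zeta)k.$$

*Proof.* Kantorovich duality gives
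$$\theta\,d_{\rm Was}(U,\hat U)=\max_{\operatorname{Lip}(v_0)\le\theta}\mathbb E[v_0(\hat U)-v_0(U)].$$
The achievable joint laws of $(U,\hat U)$ form a convex set in a finite-dimensional simplex. Apply the minimax theorem to its closure. This gives a single $\theta$-Lipschitz function $v_0$, which we may take positive, such that
$$\mathbb E\big[\|U-A\|+v_0(A)-v_0(U)\big]\ge k\quad\text{for every }A.$$
Put $q_0(u,a)=\|u-a\|+v_0(a)$. Since $\theta\le1$, we have $\min_aq_0(u,a)=v_0(u)$. Any sufficiently close rational approximation of $(1-\zeta/2)q_0$ has the stated properties. ∎

Let $\bar q=\max q$, $\lambda=\min\{1,L^c/L^V\}$ and $x^*=(1-\zeta)L^V$. Let $D$ be a large multiple of $p$.

The *costly region* has states $\mathcal U\cup\{De\}$ and the following costs and transitions.

- At $u\in\mathcal U$, action $a$ costs $L^cq(u,a)$. The next state is $De$ with probability $L^Pq(u,a)/D$, and otherwise is a fresh draw from $\nu$.
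- At $De$, every action costs $\lambda x^*D$. The next state is a fresh draw from $\nu$ with probability $\lambda$, and otherwise is $De$.

The *free region* is defined in the same way, with $q(u,a)$ replaced by $v(u)$. Below, a superscript $m$ denotes the number of steps to go.

**Lemma 2.** *For large $D$, both regions are admissible for every horizon, and they have the same value functions. In the free region every action is optimal. In the costly region,*
$$Q^{m+1}(u,a)-V^{m+1}(u)=g_m\,[q(u,a)-v(u)],\qquad (1-\zeta)^2G-(1-\lambda)^mG\le g_m\le G.$$
*Starting from $\nu$, under any policy, the state equals $De$ with probability at most $\zeta$ at each time.*

*Proof.* Put $\bar V^m=\mathbb E_\nu V^m$, $x_m=(V^m(De)-\bar V^m)/D$ and $g_m=L^c+L^Px_m$. In the costly region,
$$Q^{m+1}(u,a)=\bar V^m+g_m\,q(u,a).$$
As long as $x_m\ge0$, both regions therefore satisfy
$$V^{m+1}(u)=\bar V^m+g_mv(u),\qquad x_{m+1}=\lambda x^*+(1-\lambda)x_m-g_m\mathbb E_\nu v/D,$$
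with $x_0=0$. If $G\bar q/D\le\zeta\lambda x^*$, induction gives
$$(1-\zeta)x^*\big[1-(1-\lambda)^m\big]\le x_m\le x^*.$$
This proves the bounds on $g_m$.

We next check admissibility. On $\mathcal U$, the cost is $L^c$-Lipschitz and the value is $G\theta=L^V$-Lipschitz. The transition laws at $u$ and $u'$ are at distance at most
$$L^P|q(u,a)-q(u',a)|\,(1+O(1/D)).$$
For large $D$ this is at most $L^P\|u-u'\|$, because $\operatorname{Lip}(q(\cdot,a))<1$. The same holds with $v$ in place of $q$.

The points $u$ and $De$ are at distance $D+O(1)$. Uniformly in $m$, their costs, values and transition laws differ by at most
$$(1-\zeta)L^cD+O(1),\qquad(1-\zeta)L^VD+O(1),\qquad D+O(1),$$
respectively. Since $L^P>1$, all three conditions hold for large $D$.

Finally, the probabilities $p_t$ of being at $De$ satisfy $p_{t+1}\le(1-\lambda)p_t+L^P\bar q/D$. They are at most $\zeta$ for large $D$. ∎

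**The model of a checked game.** The state space is a sequence of blocks. Each block leads to the next, and the last leads to itself. We first describe the blocks in local coordinates. Costs vanish outside the last block.

*Final block.* This consists of the costly region and a copy of the free region translated by $Be$. Here $B$ is a large constant multiple of $p$.

*Game blocks $i=1,\dots,n$.* Assign a bit to each action so that both bits occur. Choose an integer $K>2^h$ with $(K+2^h)/(K-2^h)\le L^P$. Choose a rational $\delta$ of order $1/(nR)$ with
$$nC\delta KR\le\epsilon/4.\tag{5}$$
Let $M\ge4$ be a multiple of $p$, to be fixed in Lemma 4. The states of a game block are
$$\big[\xi M+\delta(K\rho+z)\big]e,\qquad \xi\in\{0,1\},\quad 0\le\rho<R,\quad 0\le z<2^h,$$
with $\rho$ and $z$ integers. Initially $\xi$ is a fair coin, $\rho$ is uniform, and $z=0$.

The register $z$ records the queried bits. In block $i$, the coin is $\xi$ and the reply is the bit of the action. For each $l$ such that the $l$-th position selected by $\rho$ lies in round $i$, add $2^{l-1}$ times the bit in that position to $z$. Truncate the sum at $2^h-1$; this never matters on reachable states. The seed is kept and a fresh coin is drawn.

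After round $n$, the state moves to the first amplifier block. It goes to $\delta e$ if the game is won, and to $0$ otherwise.

*Amplifier blocks.* These are the sets $\{0,\delta_je\}$, where $\delta_0=\delta$ and $\delta_{j+1}=\min\{L^P\delta_j,B\}$, ending when $\delta_j=B$. The transitions are $0\mapsto0$ and $\delta_je\mapsto\delta_{j+1}e$. From the last amplifier block, $0$ leads to a draw from $\nu$ in the costly region, and $Be$ leads to a draw from $\nu$ in the free region.

There are $T_0=n+O(\log(nR))$ blocks before the final one. Set
$$T=\lceil(T_0+1/\lambda)/\zeta\rceil.$$
Translate the $i$-th block by $iHe$, where $H$ is a large multiple of $p$. The resulting model is time-invariant.

**Lemma 3.** *For a suitable constant $B$ and some $H=O(T+M)$, the model is admissible. All actions are optimal outside the costly region.*

*Proof.* The two regions have the same value functions. By backward induction over the blocks, $Q^m(s,a)$ is therefore constant on each game block and each amplifier block. This proves the second claim, and it proves the cost and value conditions within those blocks.

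Consider the transitions from two states of game block $i<n$, and couple the fresh coins.

- If the states share $\xi$ and $\rho$, they receive the same increment, so their distance does not grow.
- If they share $\xi$ but have seeds $\rho\ne\rho'$, their distances before and after the step are both within $\delta2^h$ of $\delta K|\rho-\rho'|$. The ratio is at most $L^P$.
- If their coins differ, their distance is at least $M-1$ before the step and at most $1$ after it, by (5).

In block $n$, distinct states are at least $\delta$ apart, and their images are at most $\delta$ apart. The amplifier transitions are $L^P$-Lipschitz by construction.

Within each region of the final block, Lemma 2 applies. States in different regions are at distance $B+O(1)$. Their transition laws are at distance $B+O(1)$, and their costs and values differ by $O(1)$, uniformly in the horizon. A large constant $B$ suffices.

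States in blocks $i\ne i'$ are at distance at least $|i-i'|H-O(M)$. Their transition laws are at distance at most $|i-i'|H+O(M)$. Their costs differ by $O(1)$ and their values by $O(T)$. Since $L^P>1$, some $H=O(T+M)$ suffices. ∎

Given a policy $\mu$, consider the *ideal experiment* in which its observation in round $i$ is
$$(iH+\xi_iM)e+N_i,\qquad N_i\sim O(\cdot|0)\ \text{independent}.$$
These observations do not involve the seed, so $\mu$ defines a randomized strategy for the game. Let $\omega(\mu)$ be its winning probability.

**Lemma 4.** *For a suitable $M=O(n)$ the following holds. If some strategy wins the game surely and $\omega(\mu)\le\epsilon/4$, then $\operatorname{gap}(\mu)>\beta GT$.*

*Proof.* We first bound the optimal regret. Consider the policy that decodes each coin by comparing the first coordinate of $Y_i-iHe$ with $M/2$, and then follows the winning strategy. By item 1 of Assumption 1 and Markov's inequality, it misreads some coin with probability $O(n/M)$. Choose $M=O(n)$ so that this probability is at most $\epsilon k/(4\bar q)$. Each step has regret at most $G\bar q$, and regret arises only in the costly region. Hence
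$$\inf_{\mu'}\operatorname{Reg}(\mu')\le\tfrac{\epsilon}{4}\,kGT.$$

Now consider $\mu$. By items 2 and 3 of Assumption 1 and by (5), the real and ideal experiments can be coupled to agree in all $n$ rounds, except with probability $\epsilon/4$. So $\mu$ enters the costly region with probability at least $1-\epsilon/2$.

Condition on the entire past before time $t$, on the random seed of the policy, and on $S_t$ being a point of $\mathcal U$ in the costly region. Up to translation by a multiple of $pe$, the pair $(S_t,Y_t)$ is then distributed as $(U,Y)$, and $A_t$ is a function of $Y_t$. By Lemmas 1 and 2, the conditional expected regret is at least $g_{T-t}(1-\zeta)k$. The choice of $T$ gives
$$\sum_{t>T_0}g_{T-t}\ge G\big[(1-\zeta)^2T-T_0-1/\lambda\big]\ge(1-3\zeta)GT.$$
The state $De$ has conditional probability at most $\zeta$, so
$$\operatorname{Reg}(\mu)\ge(1-\tfrac\epsilon2)(1-\zeta)^2(1-3\zeta)\,kGT\ge(1-\tfrac\epsilon2)(1-\tfrac\epsilon4)\,kGT.$$
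Subtracting the two bounds gives $\operatorname{gap}(\mu)\ge(1-\epsilon+\epsilon^2/8)kGT>\beta GT$. ∎

### D. Proof of Theorem 2

*Part (a).* Take a language in PSPACE and apply Fact 1, with soundness $\epsilon/8$. Given an input, build the model of its game. This takes polynomial time, and the model is admissible by Lemma 3.

Run the efficient controller in the ideal experiment. By item 4 of Assumption 1, this can be done in polynomial time with exponentially small error.

If the input is in the language, Lemma 4 forces $\omega>\epsilon/4$. Otherwise $\omega\le\epsilon/8$. A constant number of repetitions separates the two cases with bounded error, so the language is in BPP.

*Part (b).* Use the following game with $n=2m$ rounds. The seed consists of $j$ independent uniform indices in $\{1,\dots,m\}$, where $j$ is a constant with $(3/4)^j\le\epsilon/8$. The player wins if $b_{m+i}=\xi_i$ at each selected index $i$. A player who remembers the coins wins surely. The model has $T=\Theta(m)$ and polynomially many states.

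Let $\mu$ have memory $w\le m$. In the ideal experiment, condition on its random seed, on all the $N_i$, and on $\xi_{m+1:2m}$. The replies $b_{m+1:2m}$ are then determined by $Z_{m+1}$ together with the last $w$ coins and actions of the first half. So there are at most $(4|\mathcal A|)^w$ possible reply strings.

By Hoeffding's inequality, a fixed string agrees with $\xi_{1:m}$ in at least $3m/4$ places with probability at most $e^{-m/8}$. Therefore
$$\omega(\mu)\le(4|\mathcal A|)^w\exp(-m/8)+(3/4)^j.$$
For a small constant $\gamma$, all large $m$, and $w\le\gamma T$, this is at most $\epsilon/4$. Lemma 4 completes the proof. ∎

### E. The hard models for Corollaries 1 and 2

Apply the construction to the sensor (3) and the pairs $(\mathcal U,\nu)$ of Sec. III, with two adjustments.

- Make the observation exact in the amplifier blocks. The proof never uses the observation law there.
- Decrease $\delta$ by a constant factor, if needed, so that $\delta KR\le r$ and, for Corollary 1, $\delta KR\le\eta$.

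Every other state lies in a dead zone whose center is itself a state. Thus $Y_t\in\mathcal S$ and $\|Y_t-S_t\|\le r$, as Corollary 2 requires.

For Corollary 1, take $\hat S_t=Y_t$. Its error is at most $\eta$ in the game blocks, and is zero in the amplifier blocks and at the copies of $De$. At any other history, the observation identifies the region and the state is a fresh draw from $\nu$. The conditional expected error is then $\varrho r=\eta$. ∎

## V. Conclusion

For regular sensors and $L^P>1$, a memoryless certainty equivalent policy has the best worst-case constant among policies with sublinear memory. Unless PSPACE = BPP, no polynomial-time controller has a better one. In this regime the bound of [1] can be halved and no more. Bounded noise and scalar Gaussian noise also have explicit optimal constants.

These are worst-case statements, and planning can still help on particular models. The range $0<L^P\le1$ and the value of $\kappa$ for Gaussian noise in dimension $d\ge2$ are left open.

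## Appendix: Proof of Theorem 3

The variable $F_Y(Y)$ is uniform, so $\hat X$ has the law of $X$. By scaling, take $\sigma=1$.

It suffices to treat the case where $X$ is a finite mixture of Gaussians with a common positive variance. Indeed, any $X$ is an almost sure limit of such variables $X_n$, independent of $N$. The functions $F_{X_n+N}$ converge uniformly to $F_Y$, and $F_Y(Y)$ is almost surely a continuity point of $F_X^{-1}$. Hence $\hat X_n\to\hat X$ almost surely, and Fatou's lemma applies.

### 1) The heat flow in quantile coordinates

Let $X_t=X+B_t$, where $B$ is an independent Brownian motion. Write $p_t$ for the density of $X_t$, and put $\ell_j=\partial_y^j\log p_t$. For $0<u<1$ define
$$y_t(u)=F_{X_t}^{-1}(u),\qquad f_t(u)=p_t(y_t(u)),\qquad W(t)=\int_0^1(y_t-y_0)^2\,du.$$

For our mixtures, on bounded time intervals, $p_t$ has Gaussian tails, $\ell_1$ grows at most linearly, and each $\ell_j$ with $j\ge2$ is bounded. Also $|y_s|=O(1+|y_t|)$. These facts justify the differentiations below and make all boundary terms at infinity, or at $u=0,1$, vanish.

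The heat equation $\partial_tp=\frac12p''$ gives
$$\partial_uy_t=\frac1{f_t},\qquad \partial_ty_t=-\tfrac12\ell_1(y_t)=-\tfrac12\partial_uf_t,\qquad \partial_t\log f_t=\tfrac12\ell_2(y_t).\tag{6}$$
In particular, the ratios $f_s/f_t$ are bounded. An integration by parts yields
$$\partial_t\int_0^1(y_t-y_s)^2\,du=1-\int_0^1\frac{f_t}{f_s}\,du.\tag{7}$$

The function $p_t(y)\exp(y^2/2t)$ is a Laplace transform, hence log-convex in $y$. Thus $\ell_2\ge-1/t$, and (6) gives
$$f_s/f_1\le s^{-1/2},\qquad 0<s\le1.\tag{8}$$

**Lemma 5.** *We have*
$$\mathbb E|X-\hat X|\le\sqrt{2/\pi}-\frac1{\sqrt{2\pi}}\int_0^1\frac{W'(t)}{\sqrt{1-t}}\,dt.$$

*Proof.* Fix $u$. For $t<1$, put $\psi_t(y)=\mathbb P(y+B_{1-t}>y_1(u))$ and
$$A(t)=\int_{-\infty}^{y_t(u)}p_t\psi_t\,dy=\mathbb P\big(X_t\le y_t(u),\ X_1>y_1(u)\big).$$
Then $A(t)\to0$ as $t\to1$. We have $\partial_t\psi=-\frac12\psi''$, so (6) gives
$$A'(t)=\Big[-\tfrac12p'\psi+\tfrac12(p'\psi-p\psi')\Big]_{y=y_t(u)}=-\tfrac12f_t(u)\,\psi_t'(y_t(u)).$$
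Since $\psi_t'\le(2\pi(1-t))^{-1/2}$, it follows that
$$\mathbb P\big(X\le y_0(u)<\hat X\big)=A(0)\le\frac12\int_0^1\frac{f_t(u)}{\sqrt{2\pi(1-t)}}\,dt.$$
The variables $X$ and $\hat X$ have equal means, so
$$\mathbb E|X-\hat X|=2\int\mathbb P(X\le x<\hat X)\,dx.$$
Substitute $x=y_0(u)$, so that $dx=du/f_0$. By (7), $\int f_t/f_0\,du=1-W'(t)$, and the claim follows. ∎

### 2) Fisher information

Let $I(t)=\mathbb E\,\ell_1^2=-\mathbb E\,\ell_2$, where the expectations are evaluated at $X_t$. The next lemma is due to Ledoux, Nair and Wang [18] and uses an identity of Cheng and Geng [17]. We include the computation.

**Lemma 6.** *We have $I'=-\mathbb E\,\ell_2^2$, and $I$ is log-convex.*

*Proof.* We use the integration by parts formula $\mathbb E[g'+g\ell_1]=0$. The derivative of $\ell_2$ along $t\mapsto y_t(u)$ is $\ell_2^2+\frac12(\ell_4+\ell_1\ell_3)$. Hence
$$I'=-\mathbb E\,\ell_2^2,\qquad I''=\mathbb E[\ell_3^2-2\ell_2^3].$$
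Put $Z=\ell_3+2\ell_1\ell_2+\ell_1^3/3$. The choices $g=\ell_1\ell_2^2$, $g=\ell_1^3\ell_2$ and $g=\ell_1^5$ give
$$I''=\mathbb EZ^2+\tfrac1{45}\mathbb E\,\ell_1^6.$$
The choices $g=\ell_1\ell_2$ and $g=\ell_1^3$ give $\mathbb E[\ell_1Z]=I'$. By Cauchy–Schwarz, $(I')^2\le I\,I''$. ∎

### 3) A monotonicity formula

**Lemma 7.** *The function $\sqrt t\,W(t)$ is nondecreasing.*

*Proof.* Our class of laws is closed under scaling, so it is enough to prove $W(1)+2W'(1)\ge0$. Define
$$z(u)=\int_0^1\frac{f_s(u)}{f_1(u)}\,ds-1.$$
By (8) and the boundedness of $f_s/f_1$, we have $-1<z<1$.

*A lower bound on $W'(1)$.* By (6), $y_1-y_0=-\frac12\partial_u[(1+z)f_1]$. Integrating by parts and using Lemma 6,
$$2W'(1)=-\int_0^1(1+z)\,\ell_2(y_1)\,du\ \ge\ I(1)+\tfrac12I'(1)-\tfrac12\int_0^1z^2\,du.\tag{9}$$

*A lower bound on $W(1)$.* Integrating (7) over $t\in[0,1]$ with $s=1$ gives $W(1)=\int z\,du$. We claim that, for each $u$,
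$$\int_0^1\log\frac{f_s}{f_1}\,ds\le z-\frac{z^2}2.\tag{10}$$
For $z\le0$, Jensen's inequality bounds the left side by $\log(1+z)\le z-z^2/2$.

For $z>0$, put $a=1-z$, $\phi(s)=f_s/f_1$ and $\phi^*(s)=1/\max\{a,\sqrt s\}$. Direct integration gives
$$\int_0^1\phi^*=1+z=\int_0^1\phi,\qquad\int_0^1\log\phi^*=\frac{1-a^2}2=z-\frac{z^2}2.$$
By concavity of the logarithm,
$$\log\phi-\log\phi^*\le\frac{\phi-\phi^*}{\phi^*}\le a(\phi-\phi^*).$$
The second inequality is an equality for $s\le a^2$. For $s>a^2$ it holds because $1/\phi^*\ge a$ and, by (8), $\phi\le\phi^*$. Integrating over $s$ proves (10).

By (6), $\int_0^1\log(f_s/f_1)\,du=\frac12\int_s^1I(t)\,dt$. Integrating (10) over $u$ therefore gives
$$W(1)\ge\tfrac12\int_0^1z^2\,du+\tfrac12\int_0^1t\,I(t)\,dt.\tag{11}$$

*Combining the bounds.* The terms in $z^2$ cancel when (9) and (11) are added. Let $\alpha=-I'(1)/I(1)\ge0$. By Lemma 6, $I(t)\ge I(1)\exp(\alpha(1-t))$. Also
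$$\int_0^1t\exp(\alpha(1-t))\,dt=\sum_{j\ge0}\frac{\alpha^j}{(j+2)!}.$$
Keeping four terms of this series, we obtain
$$W(1)+2W'(1)\ge\frac{I(1)}{240}\big(300-100\alpha+5\alpha^2+\alpha^3\big).$$
The cubic equals $(\alpha-4)^2(\alpha+8)+(5\alpha^2-52\alpha+172)$. The first summand is nonnegative and the second has negative discriminant, so the cubic is positive. ∎

### 4) Completion of the proof

By Lemma 7, $W(t)\le W(1)/\sqrt t$ for $0<t\le1$. Integrating by parts and using $W(0)=0$,
$$\int_0^1\frac{W'(t)}{\sqrt{1-t}}\,dt=W(1)-\frac12\int_0^1\frac{W(t)-W(1)}{(1-t)^{3/2}}\,dt\ \ge\ W(1)\left[1-\frac12\int_0^1\frac{t^{-1/2}-1}{(1-t)^{3/2}}\,dt\right].$$
Half of the last integrand is the derivative of $(\sqrt t-1)/\sqrt{1-t}$, which increases from $-1$ to $0$. The bracket therefore vanishes, and Lemma 5 gives $\mathbb E|X-\hat X|\le\sqrt{2/\pi}$. ∎
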